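# The Minimax Size of a Portal Nodes Screen under Nonnegative Network Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network autoregression with sparse node-specific effects, a screening rule returns a list that should contain every influential (portal) node. We determine how short this list can be. There are $N$ nodes, $T$ independent periods, and at most $s\le\sqrt N$ portal nodes, each of strength at least $\theta\in[1/N,1/4]$. The network is arbitrary and observed, influence is nonnegative and stable, the noise is i.i.d. sub-Gaussian, and the response covariance is well conditioned. Screening becomes possible at $T\asymp\theta^{-2}\log N$. Beyond that point, when the covariates may be uninformative, the minimax list size has the exact order
$$s+\frac{s}{\theta^{2}}\sqrt{\frac{\log(1+s^2T\theta^4)}{T}}.$$
For weak signals the size therefore stays at order $s^2$ over a long range of $T$ before falling to $s$. We also obtain the exact order as a function of the covariate strength. A polynomial time rule comes within a logarithmic factor of it.

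KEY WORDS: Network Autoregression; Portal Nodes; Sure Screening; Minimax Lower Bound; Reciprocal Links.

## 1. INTRODUCTION

A platform that wants to find its influential users rarely has enough data to name them exactly. It may still be able to draw up a short list that contains all of them. The cost of every later step, whether a likelihood fit or a marketing trial, grows with the length of that list.

Zhu et al. (2019) formalize this task in a network autoregression model (NAM) in which only a few *portal nodes* have nonzero influence. They rank each node by a marginal correlation with its followers. At signal level $N^{\zeta-1}$, their Theorem 1 uses somewhat more than $N^{2-2\zeta}\log N$ periods and bounds the list size by $O(N^{1+\tau-\zeta})$, where $N^\tau$ bounds the response covariance. For related models, Peng (2019) selects influential nodes by a two-stage Lasso with covariates as instruments, and Ma et al. (2025) find a superset by forward addition. Wu et al. (2022) tie influence to nodal attributes, and Juodis et al. (2026) screen latent links with instruments. We know of no published lower bound on the list size in the portal nodes model.

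Lower bounds are available for two neighboring problems. Verzelen (2012) shows when dimension reduction is impossible in sparse regression, where the direction of each effect is given. In acyclic structural equation models with equal error variances, directions are identifiable (Peters and Bühlmann, 2014), and Gao et al. (2022) study the optimal sample size for exact recovery. Neither line of work says how many candidates must be kept when the data reveal that two users move together but not which of them leads.

This article answers that question up to constant factors, for nonnegative influence and a well conditioned covariance (Conditions (A1)–(A3) below). Without informative covariates, order $\theta^{-2}\log N$ periods yield a list of $O(s^2)$ nodes on every network. For weak signals no rule improves on $s^2$ until $T$ reaches order $(s\theta^2)^{-2}$. For growing $s$, a list of $O(s)$ nodes needs order $\theta^{-4}\log s$ periods. Screening can thus be polynomially cheaper than selection, and the price of the saving is a quadratic list.

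Section 2 states the main theorem and describes the least favorable networks. Section 3 constructs the screening rules, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE MINIMAX SCREENING SIZE

### 2.1. Model and Notations

Let $A=(a_{ij})$ be an observed adjacency matrix, with $a_{ij}=1$ if $i$ follows $j$ and $a_{ii}=0$. Let $W$ be its row normalization, zero rows being left at zero. The model of Zhu et al. (2019) is
$$Y_t=WDY_t+Z_t\gamma+\mathcal E_t,\qquad 1\le t\le T,\tag{2.1}$$
where $D=\mathrm{diag}(d_1,\dots,d_N)$, $Z_t$ has rows $Z_{it}^\top\in\mathbb R^p$, and $\mathcal E_t$ has entries $\varepsilon_{it}$. The portal set is $\mathcal M=\{j:d_j\ne0\}$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Put $u_j=W_{\cdot j}/\|W_{\cdot j}\|$, with $u_j=0$ if $j$ has no follower, and let $U=(u_{ij})$ have columns $u_j$. The *strength* of node $j$ is $\beta_j=d_j\|W_{\cdot j}\|$. For $b\in\mathbb R^N$ let $S(b)=I-U\mathrm{diag}(b)$, and set
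$$B=WD,\quad S=S(\beta)=I-B,\quad G=S^{-1},\quad \Omega=S^\top S.$$
With $\sigma^2=\mathrm{var}(Z_{it}^\top\gamma+\varepsilon_{it})$, the covariance of $Y_t$ is $\Sigma=\sigma^2\Omega^{-1}$ under (A1) below.

Fix $p\ge1$, $\kappa\ge2$ and $\alpha\in(0,1/2]$. Constants $c,C,C_0,\dots$, including those implicit in $\asymp$, depend only on these three numbers, and $N$ exceeds such a constant. The parameters
$$1\le s\le\sqrt N,\qquad 1/N\le\theta\le1/4,\qquad 0\le g\le1$$
may vary freely with $N$. We consider all networks and distributions that satisfy the following conditions.

(A1) (Noise and Covariates) The pairs $(Z_{it},\varepsilon_{it})$ are i.i.d., centered and sub-Gaussian with variance proxy $\kappa^2$. The two components are independent, $\mathrm{cov}(Z_{it})=I_p$, $\kappa^{-1}\le\sigma\le\kappa$, and $\|\gamma\|\ge g$.

(A2) (Portal Nodes) $0\le d_j<1$ for all $j$, $|\mathcal M|\le s$, and $\beta_j\ge\theta$ for $j\in\mathcal M$.

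(A3) (Conditioning) $\|S\|\le\kappa$ and $\|G\|\le\kappa$.

Condition (A1) is essentially Condition (C1) of Zhu et al. (2019), and $g=0$ allows the covariates to be uninformative. Condition (A3) is their (C3) with $\tau=0$. Positive influence is the case treated in their Proposition 2 and in their simulations. By (A2), $G=\sum_{k\ge0}B^k\ge I$ entrywise. Since $Se_j=e_j-\beta_ju_j$ and $u_{jj}=0$, we also have
$$\Omega_{jj}=1+\beta_j^2,\qquad \Omega_{ij}=\mathbf 1(i=j)-\beta_ju_{ij}\quad\text{whenever }\beta_i=0.\tag{2.2}$$

**Remark 1.** The signal condition (C2) of Zhu et al. (2019) has to be replaced. For $\gamma=0$, their population screening measure satisfies
$$R_j^2=\frac{(u_j^\top\Sigma e_j)^2}{\Sigma_{jj}\,\mathrm{tr}(\Sigma)}\le\frac{\lambda_{\max}(\Sigma)}{N\lambda_{\min}(\Sigma)}\tag{2.3}$$
by the Cauchy–Schwarz inequality. Under their (C3) this is $O(N^{\tau-1})$ with $\tau<\zeta$, so no node reaches the order $N^{\zeta-1}$. We measure the signal by $\beta_j$ instead.

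### 2.2. Main Result

A screening rule may use $A$, the data, and $(s,\theta,g,\kappa)$. It does not know $\sigma$ or $\gamma$. Let $m^*(T)$ be the least $m$ for which some rule satisfies
$$P\big(\mathcal M\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le m\big)\ge1-\alpha$$
in every model obeying (A1)–(A3). Let $\nu$ be the unique root in $(0,s)$ of
$$T(\nu^2\theta^4+\nu g^2\theta^2)=\log(s/\nu).\tag{2.4}$$

**Theorem 1.** *Over the class (A1)–(A3), the following hold.*

*(a) For every $T$, $m^*(T)\ge\frac14\lfloor N/2\rfloor\exp(-2T\theta^2)$.*

*(b) There is a constant $C_0\ge1$ such that $m^*(T)\asymp s(1+\nu)$ for all $T\ge C_0\theta^{-2}\log N$. In particular, for such $T$ and $g=0$,*
$$m^*(T)\asymp s+\frac{s}{\theta^2}\sqrt{\frac{\log(1+s^2T\theta^4)}{T}}.\tag{2.5}$$

The theorem combines Propositions 1 and 3 below. To obtain (2.5), put $r=s/\nu>1$. For $g=0$, equation (2.4) gives $\nu=\theta^{-2}(\log r/T)^{1/2}$ and $r^2\log r=s^2T\theta^4$, and one has $\log r\asymp\log(1+r^2\log r)$.

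For $g=0$ and $s\theta\sqrt{\log N}\to0$ there are four regimes.

| Number of periods | Minimax list size |
|---|---|
| $T\le\epsilon\,\theta^{-2}\log N$ | at least $N^{1-2\epsilon}/9$ |
| $C_0\theta^{-2}\log N\le T\le(s\theta^2)^{-2}$ | order $s^2$ |
| $(s\theta^2)^{-2}\le T\le\theta^{-4}\log(2s)$ | decreases according to (2.5) |
| $T\ge\theta^{-4}\log(2s)$ | order $s$ |

Covariates change the order of $\nu$ only when $g^2$ exceeds the order of $\nu\theta^2$. If $g$ is bounded away from zero, then $\nu=O(1)$ in part (b), and the two middle regimes disappear.

### 2.3. Least Favorable Networks

**Example 1.** (Reversible Stars) A center and $n$ leaves follow each other, where $n\theta<1$. In the *outward* state the center has $d=\theta$ and the leaves have $d=0$. In the *inward* state the center has $d=0$ and each leaf has $d=n\theta$. In both states every link carries the coefficient $\theta$ in one direction, but the first state has one portal node and the second has $n$.

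The Kullback–Leibler divergence from the outward to the inward state is at most $n^2\theta^4+ng^2\theta^2$ per period. Among $s/2$ stars, the sparsity budget allows order $s/n$ to be inward. When $T$ times the divergence is small relative to $\log(s/n)$, a rule cannot rule out all of these, and it must list the leaves of most stars. This is the origin of (2.4). A star with more than $s$ leaves cannot be reversed, which is why the example stops at $s^2$.

**Proposition 1.** *Theorem 1(a) holds. Moreover, $m^*(T)\ge cs(1+\nu)$ whenever $T\ge\theta^{-2}\log N$. Both bounds hold already for Gaussian data on disjoint undirected stars.*

Appendix A.1 contains the proof. Since these are lower bounds, they remain true for any larger class of models.

**Example 2.** (Marginal Ranking) Let $\gamma=0$, $\sigma=1$, $s\ge2$ and $N\ge s/\theta^2$. Take $s-1$ stars with $\lfloor1/(4\theta^2)\rfloor$ leaves each, in which only the centers are portal nodes, with $d=2\theta$. Add one mutual pair with $d=(\theta,0)$. Conditions (A2) and (A3) hold.

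By (2.3), $R_j^2\,\mathrm{tr}(\Sigma)$ equals $\theta^2$ for the portal node of the pair, and $4\theta^2/(1+4\theta^2)>3\theta^2$ for every leaf. Thresholding the exact values $R_j^2$ therefore keeps order $s/\theta^2$ nodes if it keeps all portal nodes. In contrast, Theorem 1(b) always gives $m^*(T)\le Cs/\theta$, because (2.4) implies $\nu\le1/\theta$ when $T\theta^2\ge\log N$.

**Remark 2.** Nonnegativity cannot be dropped. If (A2) is relaxed to $|d_j|<1$ and $|\beta_j|\ge\theta$, and $g=0$, Appendix A.1 shows that $m^*(T)\ge\frac14\lfloor N/2\rfloor\exp(-2T\theta^4)$.

## 3. RESIDUAL SCREENING

Throughout this section $T\ge C_0\theta^{-2}\log N$, with $C_0$ large. We use at most $N^5$ periods. This loses nothing, since the size bounds of Proposition 3 and Theorem 2 are already $O(s)$ at $T=N^5$. We split the periods into three blocks of size $\lfloor T/3\rfloor$, and let $\widehat\Sigma_1,\widehat\Sigma_2,\widehat\Sigma_3$ be the block averages of $Y_tY_t^\top$.

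### 3.1. Screening with Underestimated Strengths

In Example 2 the leaves rank highly because they receive influence. It is natural to remove estimated effects and screen the residuals, as in iterative sure independence screening (Fan and Lv, 2008). Here it matters that we never remove too much: the remaining effects are then nonnegative and cannot cancel a portal node's signal.

Given a vector $\underline\beta\ge0$, define
$$\widehat\mu_k=u_k^\top S(\underline\beta)\widehat\Sigma_3S(\underline\beta)^\top e_k,\qquad \widehat{\mathcal M}=\big\{k:\underline\beta_k>0\ \text{ or }\ \widehat\mu_k\ge\theta/(2\kappa^2)\big\}.\tag{3.1}$$

**Proposition 2.** *Assume (A1)–(A3), and let $\underline\beta$ be fixed with $0\le\underline\beta\le\beta$. With probability at least $1-1/N$, we have $\mathcal M\subset\widehat{\mathcal M}$ and, for every set $H$ of nodes,*
$$|\widehat{\mathcal M}|\le s+|H|+C\theta^{-2}\Lambda(H),\qquad \Lambda(H)=\sum_{i\notin H\cup\mathcal M}\sum_j(\beta_j-\underline\beta_j)^2u_{ij}^2.$$

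This is proved in Appendix A.2. An underestimate may be very poor, provided that its error falls on few followers.

### 3.2. A Rate Optimal Rule

We need simultaneous lower confidence bounds for $\beta$. Each identity in (2.2) supplies one, and the covariates supply another.

**Algorithm 1.** Set $n=\lceil\nu\rceil$ if $\nu\le s/2$, and $n=4s$ otherwise. Put $L=\log(2+s/n)$. If $s(n+1)>N$, return all nodes. Otherwise proceed as follows, with $C_1$ a large constant.

1. *Pilot.* Let $\Gamma$ consist of the pairs $(b,v)$ with coordinates in $N^{-4}\mathbb Z$ such that $b\ge0$ is $s$-sparse, $b_j=0$ when $u_j=0$, $\max\{\|S(b)\|,\|S(b)^{-1}\|\}\le2\kappa$, and $(2\kappa^2)^{-1}\le v\le2\kappa^2$. Let $(\widehat\beta,\widehat\sigma^2)$ minimize $\mathrm{tr}(\widehat\Sigma_1\Theta)-\log\det\Theta$ over $\Gamma$, where $\Theta=S(b)^\top S(b)/v$. Let $K$ be the support of $\widehat\beta$, and put $\widehat\Omega=S(\widehat\beta)^\top S(\widehat\beta)$.

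2. *First bound.* Visit the nodes $j\in K$ in any order. Among the nodes outside $K$ and outside the sets already chosen, let $F_j$ consist of $n$ with the largest $u_{ij}$. Put
$$H=K\cup\bigcup_{j\in K}F_j,\qquad t_j^2=\sum_{i\notin H}u_{ij}^2,\qquad \beta_j^{(1)}=\widehat\beta_j-\sqrt n\,\theta/t_j,$$
with $\beta_j^{(1)}=0$ if $t_j=0$.

3. *Second bound.* If $\nu>s/2$, put $\beta_j^{(2)}=\infty$. Otherwise there are two cases.

   (3.a) If $Tn^2\theta^4\ge L/4$, put
   $$q_j=2\widehat\Omega_{jj}-1-(\widehat\Omega\widehat\Sigma_2\widehat\Omega)_{jj}/\widehat\sigma^2,\qquad \beta_j^{(2)}=(q_j-C_1n\theta^2)_+^{1/2}.$$

   (3.b) If not, let $\widehat\phi_j$ and $\widehat\chi_j$ be the second block averages of $(u_j^\top Y_t)Z_{jt}$ and $(u_j^\top Y_t)Z_t^\top u_j$. Let $\widetilde\beta_j$ minimize $\|\widehat\phi_j-b\widehat\chi_j\|$ over $b\in[0,\kappa]$, and put $\beta_j^{(2)}=\widetilde\beta_j-C_1\sqrt n\,\theta$.

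4. *Screening.* Apply (3.1) with $\underline\beta_j=(\min\{\beta_j^{(1)},\beta_j^{(2)}\})_+$ for $j\in K$, and $\underline\beta_j=0$ otherwise.

**Proposition 3.** *Under (A1)–(A3) and $T\ge C_0\theta^{-2}\log N$, with probability at least $1-\alpha$, Algorithm 1 returns a set of at most $Cs(1+\nu)$ nodes that contains $\mathcal M$.*

Appendix A.3 gives the proof. Because the sets $F_j$ are disjoint, the first bound fails at no more than $3s/n+2(s/n)^2$ nodes. The second bound has to be valid only at those nodes, although we do not know which they are. This is how $\log(s/\nu)$ replaces the usual $\log N$.

**Remark 3.** The diagonal of the precision matrix is used by Ghoshal and Honorio (2018) to find terminal vertices, and $q_j$ is a one-step correction of the kind in Janková and van de Geer (2015). We use the fact that its bias has a known sign. Step (3.b) adapts the instruments of Kelejian and Prucha (1998) and Peng (2019).

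### 3.3. A Polynomial Time Rule

Step 1 is a combinatorial search. It can be avoided at a logarithmic cost, by a variant of the CLIME estimator of Cai et al. (2011).

**Theorem 2.** *Assume (A1)–(A3) and $T\ge C_0\theta^{-2}\log N$. There is a rule, computed from polynomially many convex programs, such that with probability at least $1-C/N$ we have $\mathcal M\subset\widehat{\mathcal M}$ and*
$$|\widehat{\mathcal M}|\le Cs\Big[1+\min\Big\{s,\ \frac1{\theta^2}\sqrt{\frac{\log N}{T}},\ \frac{\log N}{Tg^2\theta^2}\Big\}\Big].$$

The rule and its analysis are in Appendix A.4. The bound has the minimax order whenever $\nu\asymp s$. If $\nu\le s/2$, one of the two terms on the left of (2.4) is at least $\frac12\log2$. Hence the bound is always $O\{m^*(T)\log N\}$, and it is $O\{m^*(T)\sqrt{\log N}\}$ when $g=0$.

## 4. CONCLUDING REMARKS

Under (A1)–(A3), this article establishes the following.

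- Portal nodes screening needs order $\theta^{-2}\log N$ periods, after which the minimax list size is of order $s(1+\nu)$.
- Disjoint stars are least favorable, up to constants, among all networks. For weak signals and uninformative covariates they force a list of order $s^2$.
- Marginal ranking can exceed the optimal size by a factor of order $1/\theta$ or more, even with unlimited data.

Several questions remain. First, our upper bounds do not cover hubs with unbounded $\beta_j$, a growing $\kappa$, or lagged responses among the covariates. Second, the rules use $s$, $\theta$ and $g$, and we have not studied adaptation to them. Third, we do not know whether the logarithmic loss in Theorem 2 can be removed in polynomial time.

## APPENDIX

### A.1. Proof of Proposition 1

Take $Z_{it}\sim N(0,I_p)$, $\varepsilon_{it}\sim N(0,1)$ and $\|\gamma\|=g$. Nodes not used in a construction are isolated. We may assume that the rule never lists more than $m=m^*(T)$ nodes, by returning the empty set when it would.

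Consider two models with matrices $S$ and $S'$ on $k$ nodes, and put $V=S'S^{-1}$. Given $Z_t$, the log density of $Y_t$ is $\log|\det S|-\|SY_t-Z_t\gamma\|^2/2$ up to a constant. The divergence per period from the first model to the second is therefore
$$\tfrac12\big\{\|V\|_F^2-k+g^2\|V-I\|_F^2\big\}-\log|\det V|.\tag{A.1}$$

**Step 1 (Theorem 1(a) and Remark 2).** Take $J=\lfloor N/2\rfloor$ mutual pairs. Under $d=0$, the first node of some pair is listed with probability $q\le m/J$. Give this pair $d=(\theta,0)$. The same node must now be listed with probability at least $1/2$. By (A.1), the divergence from this model to the model $d=0$ is $T(1+g^2)\theta^2/2\le T\theta^2$. The data processing inequality gives
$$\tfrac12\log(1/q)-\log2\le T\theta^2,$$
which proves Theorem 1(a). For Remark 2 use $d=(\theta,-\theta)$ and $g=0$. Then (A.1) equals $\log(1+\theta^2)-\theta^2/(1+\theta^2)\le\theta^4$.

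**Step 2 (One star).** Taking $s$ pairs with $d=(\theta,0)$ shows that $m\ge s$. Let $c_1=e^{-32}/256$ and $n=\lfloor c_1\nu\rfloor$. If $n=0$ we are done, so assume $n\ge1$. Then $\nu\ge1$, and (2.4) gives $\nu^2\theta^2\le\log s/(T\theta^2)\le1$. Hence $n\theta<1$.

In Example 1, let $e_0$ indicate the center, let $u$ be the normalized indicator of the leaves, and put $b=\sqrt n\,\theta<1$. Then $B=bue_0^\top$ in the outward state and $B=be_0u^\top$ in the inward state. In both states $B^2=0$, so (A3) holds, and every portal node has strength at least $\theta$. The matrix $V$ is the identity on the orthogonal complement of $e_0$ and $u$. On their span it is
$$V=\begin{pmatrix}1&-b\\0&1\end{pmatrix}\begin{pmatrix}1&0\\b&1\end{pmatrix}=\begin{pmatrix}1-b^2&-b\\b&1\end{pmatrix}.$$
Thus (A.1) equals $\{b^4+g^2(b^4+2b^2)\}/2\le b^4+g^2b^2$. Let $P$ and $Q$ be the outward and inward laws of the star over $T$ periods. By (2.4),
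$$\mathrm{KL}(P\|Q)\le T(n^2\theta^4+ng^2\theta^2)\le c_1\log(s/\nu).$$

Put $\rho=dQ/dP$ and $x=32\{1+c_1\log(s/\nu)\}$. Since $E_P(\log\rho)_+\le E_P\rho=1$, we have $E_P(-\log\rho)_+\le \mathrm{KL}(P\|Q)+1$. Consequently
$$P(\rho<e^{-x})\le1/32,\qquad Q(\rho<e^{-x})\le e^{-x}\le1/32.\tag{A.2}$$

**Step 3 (Many stars).** Take $J=\lfloor s/2\rfloor\ge s/4$ stars, which use at most $s^2\le N$ nodes. Make each one inward independently with probability $\pi=1/(8n)$. The expected number of portal leaves is at most $s/16$, so $|\mathcal M|\le s$ with probability at least $7/8$. Under this prior the rule therefore covers $\mathcal M$ with probability at least $7/16$.

Suppose that $m\le Jn/2$. Then at least $J/2$ stars have an unlisted leaf. By (A.2) and Markov's inequality, with probability at least $7/8$ at most $J/4$ stars have $\rho<e^{-x}$. On that event, at least $J/4$ stars have both an unlisted leaf and a posterior probability of being inward equal to
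$$\pi\rho/(1-\pi+\pi\rho)\ge\pi e^{-x}.$$
The states are independent under the posterior, and coverage requires all these stars to be outward. Since $32c_1\le1$,
$$J\pi e^{-x}\ge\frac{s}{32n}\,e^{-32}\,\frac{\nu}{s}\ge8.$$
The coverage probability is thus at most $1/8+e^{-2}<7/16$, a contradiction. Hence $m>Jn/2\ge cs\nu$. ∎

### A.2. Proof of Proposition 2

The variables $Z_{it}^\top\gamma+\varepsilon_{it}$ are independent, centered and uniformly sub-Gaussian. By (A3) and the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), for any fixed matrix $Q$ and any $x>0$, with probability at least $1-2e^{-x}$,
$$\big|\mathrm{tr}\{Q(\widehat\Sigma_l-\Sigma)\}\big|\le C\big(\|Q\|_F\sqrt{x/T}+\|Q\|\,x/T\big).\tag{A.3}$$

Let $\Delta=U\mathrm{diag}(\beta-\underline\beta)$. Then $0\le\Delta\le B$ entrywise, so $\|\Delta\|\le\|B\|\le1+\kappa$. As $S(\underline\beta)=S+\Delta$,
$$\mu_k:=E\widehat\mu_k=\sigma^2u_k^\top(I+\Delta G)(I+\Delta G)^\top e_k.$$
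By (A.3), if $C_0$ is large, then $\max_k|\widehat\mu_k-\mu_k|\le\theta/(4\kappa^2)$ with probability at least $1-1/N$. We work on this event.

Let $k\in\mathcal M$ have $\underline\beta_k=0$. All matrices in $\mu_k$ are nonnegative and $G\ge I$, so
$$\mu_k\ge\sigma^2u_k^\top\Delta e_k=\sigma^2\beta_k\ge\theta/\kappa^2.$$
Hence $\mathcal M\subset\widehat{\mathcal M}$.

Let $k\notin\mathcal M$. Then $Ge_k=e_k$, $\Delta e_k=0$ and $u_k^\top e_k=0$, so
$$\mu_k=\sigma^2u_k^\top(I+\Delta G)G^\top\Delta^\top e_k\le C\|\Delta^\top e_k\|.$$
Such a node has $\underline\beta_k=0$, so it is listed only if $\|\Delta^\top e_k\|\ge c\theta$. The size bound follows because $\sum_{k\notin H\cup\mathcal M}\|\Delta^\top e_k\|^2=\Lambda(H)$. ∎

### A.3. Proof of Proposition 3

Since $n\le8(1+\nu)$, it suffices to bound the size by $Csn$. This is trivial if $s(n+1)>N$, so assume otherwise.

**Lemma 1.** *With probability at least $1-1/N$, $\|\widehat\Omega-\Omega\|_F^2\le s\theta^2$ and $|\widehat\sigma^2-\sigma^2|\le C/\sqrt T$.*

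*Proof.* Put $\epsilon^2=s\log N/T$. For a candidate $\Theta$ let $r=\|\Theta-\Sigma^{-1}\|_F$. Its loss minus the loss at $\Sigma^{-1}$ is
$$\sum_i(\lambda_i-1-\log\lambda_i)+\mathrm{tr}\{(\widehat\Sigma_1-\Sigma)(\Theta-\Sigma^{-1})\},$$
where the $\lambda_i\in[c,C]$ are the eigenvalues of $\Sigma^{1/2}\Theta\Sigma^{1/2}$. The first term lies between $cr^2$ and $Cr^2$. As $\log|\Gamma|\le Cs\log N$, (A.3) bounds the second term in absolute value by $C(r\epsilon+\epsilon^2)$ for all candidates, with probability at least $1-1/N$.

Rounding $(\beta,\sigma^2)$ gives a point of $\Gamma$ with $r\le CN^{-7/2}\le C\epsilon$. Comparison with this point shows that the minimizer $\widehat\Theta$ has $r\le C\epsilon$.

By (2.2), at least $N-2s\ge N/2$ diagonal entries of $\widehat\Theta-\Sigma^{-1}$ equal $\widehat\sigma^{-2}-\sigma^{-2}$. Thus $|\widehat\sigma^2-\sigma^2|\le C\epsilon/\sqrt N\le C/\sqrt T$. Finally,
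$$\widehat\Omega-\Omega=\widehat\sigma^2(\widehat\Theta-\Sigma^{-1})+(\widehat\sigma^2-\sigma^2)\Sigma^{-1}$$
has Frobenius norm at most $C\epsilon$, which is at most $\sqrt s\,\theta$ for large $C_0$. ∎

From now on we condition on a first block for which Lemma 1 holds. Put $\delta=\beta-\widehat\beta$ and $\omega_j=\sum_{i\notin K\cup\mathcal M}u_{ij}^2$. Applying (2.2) to both $\Omega$ and $\widehat\Omega$, in the rows outside $K\cup\mathcal M$, gives
$$\sum_j\delta_j^2\omega_j\le s\theta^2.\tag{A.4}$$

**Lemma 2.** *The set $\mathcal J=\{j\in K:\beta_j^{(1)}>\beta_j\}$ has at most $3s/n+2(s/n)^2$ elements.*

*Proof.* The $F_j$ are disjoint, so at most $2s/n$ nodes $j\in K$ have $|F_j\cap\mathcal M|>n/2$. Consider any other $j\in K$, and let $v_j=\min_{i\in F_j}u_{ij}$. Then $\omega_j\ge nv_j^2/2$. Every $i\notin H$ was available when $F_j$ was chosen, so $u_{ij}\le v_j$. Therefore
$$t_j^2\le\omega_j+sv_j^2\le(1+2s/n)\omega_j.$$
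If this $j$ belongs to $\mathcal J$, then $\delta_j^2t_j^2>n\theta^2$. By (A.4), at most $(1+2s/n)s/n$ such nodes exist. ∎

**Lemma 3.** *If $\nu\le s/2$ and $C_1$ is large, then $P(\beta_j^{(2)}>\beta_j)\le\alpha e^{-2L}/8$ for each $j\in K$, and*
$$E\sum_{j\in K}(\beta_j-\beta_j^{(2)})_+^2\le Csn\theta^2.$$

*Proof.* Since $s/\nu\ge2$ and $n\ge\nu$, we have $L\le2\log(s/\nu)$. By (2.4), either $Tn^2\theta^4\ge L/4$ or $Tng^2\theta^2\ge L/4$. Also $\log2\le L\le T$.

In case (3.a), let $h_j=(\widehat\Omega-\Omega)e_j$. Expanding $h_j^\top\Omega^{-1}h_j$ and using (2.2),
$$q_j=\beta_j^2-h_j^\top\Omega^{-1}h_j+\xi_j,\qquad \xi_j=e_j^\top\widehat\Omega\big(\Sigma/\sigma^2-\widehat\Sigma_2/\widehat\sigma^2\big)\widehat\Omega e_j.$$
By (A.3) and Lemma 1, $E|\xi_j|\le C/\sqrt T$, and $|\xi_j|\le C\sqrt{L/T}$ except with probability $\alpha e^{-2L}/8$. As $\sqrt{L/T}\le2n\theta^2$, the first claim follows. For the second, note that
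$$(\beta_j-\beta_j^{(2)})_+^2\le\{\beta_j^2-(\beta_j^{(2)})^2\}_+\le\kappa^2\|h_j\|^2+|\xi_j|+C_1n\theta^2,$$
and that $\sum_j\|h_j\|^2\le s\theta^2$.

In case (3.b), the two averages have means $\phi_j=(u_j^\top Ge_j)\gamma$ and $\chi_j=(u_j^\top Gu_j)\gamma$. The identity $G=I+GB$ gives $\phi_j=\beta_j\chi_j$, and $G\ge I$ gives $\|\chi_j\|\ge g$. Put $\xi_j'=\|\widehat\phi_j-\phi_j\|+\kappa\|\widehat\chi_j-\chi_j\|$. Since $\beta_j\in[0,\kappa]$, the definition of $\widetilde\beta_j$ yields
$$g|\widetilde\beta_j-\beta_j|\le\|\phi_j-\widetilde\beta_j\chi_j\|\le2\xi_j'.\tag{A.5}$$
Each of the $2p$ coordinates involved is an average of independent products of two sub-Gaussian variables. By Bernstein's inequality, $\xi_j'\le C(\sqrt{x/T}+x/T)$ except with probability $4pe^{-x}$. Both claims now follow from $\sqrt{L/T}\le2g\sqrt n\,\theta$. ∎

We now complete the proof. If $n=4s$, Lemma 2 gives $|\mathcal J|\le7/8$, so $\mathcal J$ is empty. Otherwise $|\mathcal J|\le2e^{2L}$. The set $\mathcal J$ is determined by the first block, so Lemma 3 and a union bound over $\mathcal J$ apply. Together with Markov's inequality, this shows in both cases that with probability at least $1-\alpha/2$,
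$$0\le\underline\beta\le\beta,\qquad \sum_{j\in K}(\beta_j-\beta_j^{(2)})_+^2\le Csn\theta^2.$$

We bound $\Lambda(H)$ on this event. A node $j\notin K$ contributes at most $\delta_j^2\omega_j$. A node $j\in K$ with $t_j=0$ contributes nothing. For the remaining nodes,
$$\beta_j-\underline\beta_j\le|\delta_j|+\frac{\sqrt n\,\theta}{t_j}+(\beta_j-\beta_j^{(2)})_+,\qquad \sum_{i\notin H\cup\mathcal M}u_{ij}^2\le\min\{\omega_j,t_j^2,1\}.$$
Hence, by (A.4),
$$\Lambda(H)\le3\Big\{\sum_j\delta_j^2\omega_j+sn\theta^2+\sum_{j\in K}(\beta_j-\beta_j^{(2)})_+^2\Big\}\le Csn\theta^2.$$
Also $|H|\le s(n+1)$. Apply Proposition 2 conditionally on the first two blocks. The total failure probability is at most $\alpha/2+2/N\le\alpha$. ∎

### A.4. Proof of Theorem 2

Put $\lambda=\sqrt{\log N/T}\le\theta/\sqrt{C_0}$. Each of the finitely many uniform bounds below holds with probability at least $1-1/N$, and we work on their intersection.

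**Step 1 (Structure of the columns).** Write
$$\psi_j:=\Sigma^{-1}e_j=-\sigma^{-2}\beta_ju_j+z_j,\qquad z_j=\sigma^{-2}(I-B^\top+B^\top B)e_j.$$
The vector $z_j$ is supported on $\mathcal M\cup\{j\}$. For any set $R\supset\mathcal M$ with indicator $\mathbf 1_R$, nonnegativity of $B$ gives
$$\sum_{j\in R}\|z_j\|_1\le\kappa^2\big(|R|+\mathbf 1_R^\top B\mathbf 1_R+\|B\mathbf 1_R\|^2\big)\le C|R|.\tag{A.6}$$

**Step 2 (Convex programs).** By (A.3), for a suitable $C_2$ each $\psi_j$ belongs to
$$\mathcal C_j=\{v:\|\widehat\Sigma_1v-e_j\|_\infty\le C_2\lambda,\ \|v\|\le\kappa^4\}.$$
For each $b\in[0,\kappa^3]\cap N^{-4}\mathbb Z$, compute a minimizer $v_j(b)$ of $\|v+bu_j\|_1$ over $\mathcal C_j$.

Consider the value $b$ obtained by rounding $\sigma^{-2}\beta_j$ down, and let $h=v_j(b)-\psi_j$. The rounding changes $bu_j$ by at most $N^{-7/2}\le\lambda$ in $\ell_1$ norm, so $\|z_j+h\|_1\le\|z_j\|_1+2\lambda$. Therefore
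$$\|h\|_1\le2\min\{\|z_j\|_1,\sqrt{s+1}\,\|h\|\}+2\lambda,\qquad h^\top\widehat\Sigma_1h\le2C_2\lambda\|h\|_1.$$

Next we use a standard restricted eigenvalue argument. Let $k=\lfloor c\lambda^{-2}\rfloor$ with $c$ small, so that $k\ge1$ for large $C_0$. Apply (A.3) over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{k,N\}$. This gives $\|\widehat\Sigma_1^{1/2}v\|\asymp\|v\|$ for all $k$-sparse $v$. Split $h$ into blocks of $k$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|h\|_1/\sqrt k$, so
$$\|h\|^2\le C\big(h^\top\widehat\Sigma_1h+\lambda^2\|h\|_1^2\big).$$
It follows that $\|h\|^2\le C\lambda\|h\|_1$, where we use $\|h\|\le2\kappa^4$ if $\lambda\|h\|_1>1$. Thus
$$\|h\|^2\le C\min\{\lambda(1+\|z_j\|_1),\ s\lambda^2\}.\tag{A.7}$$

**Step 3 (Selection and scale).** Let $\widehat\psi_j$ maximize $f_j(v)=2e_j^\top v-v^\top\widehat\Sigma_2v$ among the candidates $v_j(b)$. By (A.3), uniformly over the polynomially many candidates,
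$$f_j(v)-f_j(\psi_j)=-(v-\psi_j)^\top\Sigma(v-\psi_j)+O(\lambda\|v-\psi_j\|),$$
and $f_j(\psi_j)=\sigma^{-2}(1+\beta_j^2)+O(\lambda)$. Hence $\widehat\psi_j-\psi_j$ also satisfies (A.7), and
$$-C\lambda(1+\|z_j\|_1)\le f_j(\widehat\psi_j)-\sigma^{-2}(1+\beta_j^2)\le C\lambda.\tag{A.8}$$
By (A.6) with $R$ the set of all nodes, more than half the nodes have $\beta_j=0$ and $\|z_j\|_1\le C$. Let $\widehat\sigma^{-2}$ be the median of the values $f_j(\widehat\psi_j)$. Then $|\widehat\sigma^2-\sigma^2|\le C\lambda$.

**Step 4 (Three lower bounds).** For nodes with $u_j=0$, set all bounds to zero. For the other nodes define them as follows, with $C_3$ large.

(i) Let $b_j^{(1)}$ be the least $b\in[0,\kappa]\cap N^{-4}\mathbb Z$ for which $\widehat\sigma^2\widehat\psi_j+bu_j$ lies within distance $\sqrt s\,\theta$ of an $(s+1)$-sparse vector. This can be checked by sorting. By (A.7), $\|\widehat\sigma^2\widehat\psi_j-\Omega e_j\|\le C\sqrt s\,\lambda\le\sqrt s\,\theta/2$. Hence $\beta_j$ rounded down qualifies, and $b_j^{(1)}\le\beta_j$.

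Moreover, $(\beta_j-b_j^{(1)})u_j$ lies within $2\sqrt s\,\theta$ of a $(2s+2)$-sparse vector. Let $H$ be the union of the supports of these vectors over $j\in\mathcal M$. Then $|H|\le4s^2$, and $\Lambda(H)\le4s^2\theta^2$ for the vector $b^{(1)}$.

(ii) Let $b_j^{(2)}=\{\widehat\sigma^2f_j(\widehat\psi_j)-1-C_3\lambda\}_+^{1/2}$. By (A.8), $b^{(2)}\le\beta$. By (A.8) and (A.6) with $R=\mathcal M$, $\|\beta-b^{(2)}\|^2\le Cs\lambda$.

(iii) If $g>0$, let $b_j^{(3)}=(\widetilde\beta_j-C_3\lambda/g)_+$, with $\widetilde\beta_j$ as in Step (3.b). By (A.5) and a union bound, $b^{(3)}\le\beta$ and $\|\beta-b^{(3)}\|^2\le Cs\lambda^2/g^2$. If $g=0$, let $b^{(3)}=0$.

Take $\underline\beta$ to be the coordinatewise maximum of the three vectors, and return (3.1). Proposition 2, applied with the set $H$ of (i) and with $H=\emptyset$, gives the three bounds in the theorem. ∎
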